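\documentclass[10pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Necessary and Sufficient Conditions for the Exponential Stability of
Discrete-Time Linear Complementarity Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Discrete-Time Linear Complementarity System (DLCS) couples a linear recursion
with a Linear Complementarity Problem (LCP) that is solved at every step.
Raghunathan and Linderoth showed that a quadratic Lyapunov function of the state
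and the complementarity variables certifies exponential stability when the LCP
matrix is both a Q-matrix and an R$_0$-matrix. We remove both assumptions and
prove a converse. For arbitrary data, a DLCS is exponentially stable if and only
if it has a Lyapunov function that is quadratic in the state and in the
complementarity variables over a finite horizon. The LCP may be unsolvable at
some states and have an unbounded solution set at others, so the usual converse
theorems do not apply. The proof rests on a compactness lemma for polyhedral
cones that needs no boundedness. We also show that the strict form of the
Lyapunov conditions is feasible exactly when stability survives small changes of
the data, and we give an algorithm that terminates on every exponentially stable
instance. For time-stepping with step $h$, applied to an exponentially stable
continuous-time system with a P-matrix, a horizon of order $1/h$ suffices, and
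this order is sharp.
\end{abstract}

\section{Introduction}

A Discrete-Time Linear Complementarity System (DLCS) has the form
\begin{subequations}\label{dlcs}
\begin{align}
x_{k+1} &= Ax_k+C\lambda_{k+1}, \label{dlcs:dyn}\\
0\le\lambda_{k+1} &\perp Dx_k+F\lambda_{k+1}\ge0, \label{dlcs:compl}
\end{align}
\end{subequations}
with state $x_k\in\R^{n_x}$, complementarity variables $\lambda_k\in\R^{n_c}$,
and real matrices $A,C,D,F$ of matching sizes. Such recursions describe
time-stepping schemes for a continuous-time Linear Complementarity System
(LCS)~\cite{PS}, rigid bodies in contact~\cite{ST}, and feedback loops closed by
rectifier networks~\cite{AFMP}.

The matrix $F$ decides how well behaved~\eqref{dlcs} is. If it is a Q-matrix,
every state has a successor. If it is an R$_0$-matrix, the successors of a state
form a bounded set. Both properties can fail. In the friction model of Stewart
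and Trinkle~\cite{ST}, the variable representing the sliding speed has no upper
bound when the contact force vanishes, so the matrix is not R$_0$. Descriptor
systems and linear systems with conic constraints can also be written
as~\eqref{dlcs} (Lemma~\ref{lem:represent}). There a state may have no successor,
and the choice of $\lambda_{k+1}$ may be dictated by feasibility many steps later.

\c{C}aml\i bel, Pang and Shen~\cite{CPS} analyzed the stability of the LCS with a
function that is quadratic in both the state and the complementarity variables,
an \emph{Extended Quadratic Lyapunov Function} (EQLF). Discrete-time versions
were given by Aydinoglu, Fazlyab, Morari and Posa~\cite{AFMP} and by Raghunathan
and Linderoth~\cite{RL}. Our starting point is \cite[Theorems~1 and~2]{RL}: if
$F$ is a Q-matrix and an R$_0$-matrix, then two copositivity conditions on a
quadratic form in $x_k$, or in $(x_k,\lambda_{k+1})$, are sufficient for
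stability. For systems with a single-valued update, sufficient conditions that
look several steps along the trajectory were developed by Ahmadi and
Parrilo~\cite{AP}, Chen et al.~\cite{CFMPP}, and Vahedi Noori et
al.~\cite{NHDS1,NHDS2}. In the converse direction, Geiselhart, Gielen, Lazar and
Wirth~\cite{GGLW} built Lyapunov functions as finite sums along trajectories and
applied them to conewise linear maps. Converse theorems for set-valued maps are
given in~\cite{GST,KT,TT}, under hypotheses that include local boundedness. When
$F$ is an R$_0$-matrix, these methods readily give a converse for~\eqref{dlcs}.
Without local boundedness they do not, because long finite solutions need not
accumulate on an infinite one. Eising and \c{C}aml\i bel~\cite{EC} do allow empty
and unbounded successor sets, for a single convex process, but their Lyapunov
conditions refer to the set of states from which an infinite solution exists.

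This paper characterizes the exponential stability of~\eqref{dlcs} by
finite-horizon conditions, with no assumption on the data. There are three
contributions.

First, in \S\ref{sec:stability} we consider quadratic forms in
$(x_k,\lambda_{k+1},\dots,\lambda_{k+N})$. The horizons $N=0$ and $N=1$ are those
of~\cite{RL}. Theorem~\ref{thm:suff} proves sufficiency for every $F$, under
weaker conditions on the form. Our main result, Theorem~\ref{thm:main}, shows
that \emph{every} exponentially stable DLCS has an EQLF of finite horizon, and
that every other DLCS has a nonzero trajectory with $\|x_k\|\ge\|x_0\|$ for all
$k$. The new ingredient in both theorems is Lemma~\ref{lem:chain}, which takes
the place of local boundedness. We then identify the R$_0$ property as the exact
condition for stability to be robust, and we treat inhomogeneous systems without
the P-matrix assumption of \cite[\S3.3]{RL}.

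Second, in \S\ref{sec:algorithm} we give a linear programming algorithm that
returns an EQLF for every exponentially stable DLCS. The examples in
\S\ref{sec:examples} show that no fixed horizon suffices, even when $n_x=2$ and
$n_c=1$.

Third, in \S\ref{sec:lcs} we characterize the exponential stability of an LCS
with a P-matrix through EQLFs of its time-stepping schemes. Unlike the comparison
in \cite[\S6]{RL}, this does not presuppose a quadratic Lyapunov function for the
LCS.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its operator
norm, $\Sy^n$ for the symmetric $n\times n$ matrices, $[v]_i$ for the entries of
a vector, and $\mathbf 1$ for a vector of ones. A \emph{polyhedral cone} is a set
$\{v\mid Bv\ge0\}$. It is convex, closed and finitely generated, and its linear
images are again polyhedral cones.

\section{Background}\label{sec:background}

\subsection{Linear Complementarity Problem (LCP)}

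Let $\SOL(q,F)$ be the set of $\lambda$ with $0\le\lambda\perp q+F\lambda\ge0$.
The matrix $F$ is called a Q-matrix when this set is nonempty for every $q$, an
R$_0$-matrix when $\SOL(0,F)=\{0\}$, and a P-matrix when all its principal minors
are positive. For a P-matrix the solution exists, is unique, and is a globally
Lipschitz function of $q$~\cite{CottlePangStone}.

A step of~\eqref{dlcs} has \emph{mode} $\alpha\subseteq\{1,\dots,n_c\}$ if
$[Dx_k+F\lambda_{k+1}]_i=0$ for $i\in\alpha$ and $[\lambda_{k+1}]_i=0$ for
$i\notin\alpha$. Every step has at least one mode. Once the mode is fixed,
\eqref{dlcs} is a homogeneous system of linear equations and inequalities.

\subsection{Paths, Trajectories and Lyapunov Stability}

A \emph{path of length $N$} is a vector $z=(x_0,\lambda_1,\dots,\lambda_N)$ for
which~\eqref{dlcs} holds for $0\le k<N$. Its states $x_1,\dots,x_N$ are the
linear functions of $z$ defined by~\eqref{dlcs:dyn}. The set $\K_N$ of these
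paths is a finite union of polyhedral cones, one for each sequence of modes, and
$\K_0=\R^{n_x}$. The \emph{transition relation}
\[
\G=\{(x,Ax+C\lambda)\mid(x,\lambda)\in\K_1\}=\textstyle\bigcup_\alpha\G_\alpha
\]
is likewise the union of one polyhedral cone $\G_\alpha$ for each mode. In
particular, it is closed.

A \emph{trajectory} is a solution of~\eqref{dlcs} for all $k\ge0$. It is
\emph{nonzero} if some $x_k\ne0$, and \emph{zero} otherwise. As in~\cite{RL},
stability is required of all trajectories. By homogeneity, the usual local
definitions take the following form.

\begin{definition}
The DLCS is \emph{stable} if there is a $c$ such that $\|x_k\|\le c\|x_0\|$ for
all trajectories and all $k$. It is \emph{exponentially stable} if there are $c$
and $\mu\in(0,1)$ such that $\|x_k\|\le c\mu^k\|x_0\|$ for all trajectories and
all $k$.
\end{definition}

\subsection{Polyhedral Cones and Copositivity}

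For a cone $\K$ and a symmetric matrix $M$, we write $M\succcurlyeq_\K0$ if
$z^TMz\ge0$ on $\K$, and $M\succ_\K0$ if $z^TMz>0$ on $\K\setminus\{0\}$. We need
three standard estimates.

\begin{lemma}\label{lem:poly}
Let $\K$ be a finite union of polyhedral cones, and let $B_1,B_2,B$ be matrices.
\begin{enumerate}[(a)]
\item If $B_1z=0$ implies $B_2z=0$ for $z\in\K$, then there is a $c$ with
$\|B_2z\|\le c\|B_1z\|$ on $\K$.
\item There is a $c$ such that every $y\in B_1\K$ equals $B_1z$ for some $z\in\K$
with $\|z\|\le c\|y\|$.
\item \textup{(Hoffman~\cite{Hoffman})} There is a $c$ such that every vector $v$
is within distance $c\|\min(Bv,0)\|$ of $\{u\mid Bu\ge0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the cone $\{(B_1z,B_2z)\mid z\in\K\}$ is closed. On its unit vectors the
first component does not vanish, so its norm is bounded away from zero. For (b),
it suffices to treat one polyhedral cone, with generators $z_1,\dots,z_p$. By
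Carath\'eodory's theorem, $y=\sum_{i\in I}t_iB_1z_i$ with $t_i\ge0$ and the
vectors $B_1z_i$, $i\in I$, linearly independent. There are finitely many such
sets $I$, so the $t_i$ are bounded by a fixed multiple of $\|y\|$. Take
$z=\sum_{i\in I}t_iz_i$.
\end{proof}

With no restriction on $F$, the class~\eqref{dlcs} is very large.

\begin{lemma}\label{lem:represent}
Every nonempty finite union of polyhedral cones in $\R^{n_x}\times\R^{n_x}$ is
the transition relation of a DLCS.
\end{lemma}
\begin{proof}
Write the cones as $\{(U_iu_i,W_iu_i)\mid u_i\ge0\}$ for $1\le i\le p$. Take
$\lambda=(u_1,\dots,u_p,s^+,s^-)$, let the successor of $x$ be $\sum_iW_iu_i$,
and impose
\[
0\le u_i\perp\Big(\sum_{j\ne i}\mathbf 1^Tu_j\Big)\mathbf 1\ge0,\qquad
0\le s^\pm\perp\pm\Big(x-\sum_jU_ju_j\Big)\ge0 .
\]
The first constraints say that at most one $u_i$ is nonzero. The others say that
$x=\sum_jU_ju_j$.
\end{proof}

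\section{Stability of DLCS}\label{sec:stability}

Throughout this section $A,C,D,F$ are arbitrary. We prove the compactness lemma
in \S\ref{sec:compact} and the Lyapunov theorems in \S\ref{sec:eqlf}. Robustness
is the subject of \S\ref{sec:strict}, and inhomogeneous systems that of
\S\ref{sec:inhom}.

\subsection{A Compactness Lemma for Polyhedral Cones}\label{sec:compact}

Let $G=(G_0,G_1,\dots)$ be a sequence of polyhedral cones in $\R^n\times\R^n$. A
\emph{chain of length $N$} is a sequence $x_0,\dots,x_N$ with
$(x_k,x_{k+1})\in G_k$ for $k<N$. Infinite chains are defined in the same way.
Call $G$ \emph{persistent} if there is an index $j$ such that, for every
$N\ge j$, some chain of length $N$ has $x_j\ne0$.

\begin{lemma}\label{lem:chain}
A persistent sequence of polyhedral cones has an infinite chain that is not
identically zero.
\end{lemma}

The difficulty is that the ratios $\|x_{k+1}\|/\|x_k\|$ may tend to infinity with
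$N$ at every $k$, and then no normalization produces a limit. The closest result
we know is a compactness theorem for integer paths of a single rational linear
constraint loop; see \cite[\S9.2]{Loops1}, and \cite[Lemma~7]{Loops2}, where it
is credited to Wang and Tan. Case~2 below shares with that theorem the device of
repairing a path by adding one that starts at zero. Here the states are real and
the cones vary with $k$, and we argue by induction on a dimension.

\begin{proof}
For $k\le N$, let $X_k^N$ be the set of $k$-th terms of chains of length $N$. It
is a polyhedral cone, and $X_k^{N+1}\subseteq X_k^N$. Hence its linear span
equals a fixed subspace $S_k$ for all large $N$. Persistence means that
$S_j\ne\{0\}$ for some $j$. Put
\[
d(G)=\liminf_{k\to\infty}\dim S_k\in\{0,\dots,n\}.
\]
Suppose the lemma is false, and choose a counterexample $G$ with $d(G)$ as small
as possible.

A chain that reaches $0$ can be continued by zeros forever. Therefore, in every
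chain of $G$,
\begin{equation}\label{backward}
x_k=0\quad\Longrightarrow\quad x_0=\dots=x_k=0 .
\end{equation}
In particular, $S_k\ne\{0\}$ for all large $k$.

For $i\ge0$, let $G^{(i)}$ be the sequence obtained by replacing $G_i$ with
$G_i\cap(\{0\}\times\R^n)$. Its chains of length greater than $i$ are the chains
of $G$ with $x_i=0$. Let $X_{i,k}^N\subseteq X_k^N$ and $S_{i,k}\subseteq S_k$ be
the cones and subspaces associated with $G^{(i)}$.

\emph{Case 1: some $G^{(j)}$ is not persistent.} By~\eqref{backward}, no
$G^{(i)}$ with $i\ge j$ is persistent. Increasing $j$, we may assume that
$S_j\ne\{0\}$. For $i\ge j$ we have $S_{i,i+1}=\{0\}$, so there is an $N_i>i$
such that $x_i=0$ implies $x_{i+1}=0$ on chains of length $N_i$.
Lemma~\ref{lem:poly}(a) gives constants $c_i$ with
\[
\|x_{i+1}\|\le c_i\|x_i\|\quad\text{on all chains of length at least }N_i .
\]
For each $N\ge j$, choose a chain $x^N$ of length $N$ with $\|x_j^N\|=1$. For
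each fixed $k\ge j$, the vectors $x_k^N$ stay bounded as $N\to\infty$. A diagonal
subsequence converges to a sequence $(x_k)_{k\ge j}$ with $\|x_j\|=1$ and
$(x_k,x_{k+1})\in G_k$. Since $X_j^j$ is closed, $x_j$ is the last term of a
chain of length $j$. Joining the two gives a nonzero infinite chain, a
contradiction.

\emph{Case 2: every $G^{(i)}$ is persistent.} Fix $i$. The sequence $G^{(i)}$ is
also a counterexample, so $\dim S_{i,k}\ge d(G)$ for all large $k$ by minimality.
On the other hand, $\dim S_k=d(G)$ for infinitely many $k$. Hence $S_{i,k}=S_k$
for some $k>i$. Choose $N_i\ge k$ so that both $X_k^N$ and $X_{i,k}^N$ span $S_k$
whenever $N\ge N_i$. We claim that
\begin{equation}\label{stabilize}
X_i^N=X_i^{N_i}\quad\text{for all }N\ge N_i .
\end{equation}
Let $x$ be a chain of length $N_i$, and let $N\ge N_i$. Take a chain $y$ of
length $N$ whose term $y_k$ lies in the relative interior of $X_{i,k}^N$. This
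cone spans $S_k$, and $x_k\in S_k$. So $ty_k-x_k\in X_{i,k}^N$ for some $t>0$.
That is, there is a chain $u$ with $u_i=0$ and $x_k+u_k=ty_k$. Because each $G_l$
is a convex cone,
\[
x_0+u_0,\ \dots,\ x_k+u_k,\ ty_{k+1},\ \dots,\ ty_N
\]
is a chain of length $N$. Its $i$-th term is $x_i$, which
proves~\eqref{stabilize}.

Write $X_i^\infty$ for the set in~\eqref{stabilize}. Each point of $X_i^\infty$
is the $i$-th term of a chain of length $\max(N_i,N_{i+1})$, and therefore has a
$G_i$-successor in $X_{i+1}^\infty$. By persistence, some $X_j^\infty$ contains a
nonzero point. Take a chain of length $j$ ending there, and append successors in
$X_{j+1}^\infty,X_{j+2}^\infty,\dots$. This is a nonzero infinite chain, again a
contradiction.
\end{proof}

For the DLCS, the lemma says that if no trajectory leaves the origin, then
looking a fixed number of steps ahead restores local boundedness.

\begin{lemma}\label{lem:lookahead}
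Suppose every trajectory with $x_0=0$ is zero. Then there are an integer
$\ell\ge1$ and a constant $L\ge1$ such that $\|x_1\|\le L\|x_0\|$ on $\K_\ell$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poly}(a), it suffices to find an $\ell$ such that $x_0=0$
implies $x_1=0$ on $\K_\ell$. Suppose there is none. Then the mode sequences of
paths with $x_0=0$ and $x_1\ne0$, ordered by extension, form an infinite,
finitely branching tree. By K\"onig's lemma it has an infinite branch
$\alpha_1,\alpha_2,\dots$. The cones
\[
G_0=\G_{\alpha_1}\cap(\{0\}\times\R^{n_x}),\qquad
G_k=\G_{\alpha_{k+1}}\quad(k\ge1)
\]
form a persistent sequence, with $j=1$. Lemma~\ref{lem:chain} yields a nonzero
trajectory with $x_0=0$, contrary to the hypothesis.
\end{proof}

Lemma~\ref{lem:lookahead} fails if the transition relation is only a closed cone.
Let $e(s)=(1,s)$, and consider the pairs $(ts\,e(0),\,t\,e(s))$ and
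$(ts\,e(s),\,t\,e(2s))$ with $t\ge0$ and $0\le s\le1$. Up to positive factors, a
solution that leaves the origin visits $e(0),e(s),e(2s),e(4s),\dots$ for some
$s>0$, and it stops once the argument exceeds $1$. Such solutions can be
arbitrarily long, but none is infinite.

\subsection{Extended Quadratic Lyapunov Function (EQLF) of Horizon $N$}
\label{sec:eqlf}

For $N\ge0$ and $P\in\Sy^{n_x+Nn_c}$, let $V(z)=z^TPz$. Its increment over one
step is
\[
\psi(x_0,\lambda_1,\dots,\lambda_{N+1})
=V(Ax_0+C\lambda_1,\lambda_2,\dots,\lambda_{N+1})-V(x_0,\lambda_1,\dots,\lambda_N).
\]
This is a quadratic form whose matrix $M_N(P)$ is linear in $P$. Along a
trajectory we write $z_k=(x_k,\lambda_{k+1},\dots,\lambda_{k+N})$.

\begin{theorem}\label{thm:suff}
Consider the DLCS~\eqref{dlcs} with arbitrary data. Suppose that $V\ge0$ on
$\K_N$ and $\psi\le0$ on $\K_{N+1}$. Then the DLCS is
\begin{enumerate}[(i)]
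\item stable if $V(z)>0$ for every $z\in\K_N$ with $x_0\ne0$, and
\item exponentially stable if there is no nonzero trajectory along which $V(z_k)$
is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a trajectory with $x_0=0$. Extend it backward by $x_k=0$ and
$\lambda_{k+1}=0$ for $-N\le k<0$. Then $z_{-N}=0$. Since $V(z_k)$ is nonnegative
and nonincreasing, it vanishes for all $k$. Under the hypothesis of either (i) or
(ii), the trajectory is zero. By Lemma~\ref{lem:lookahead},
$\|x_{k+1}\|\le L\|x_k\|$ along all trajectories.

Apply Lemma~\ref{lem:poly}(b) to $\K_1$ and the map
$(x,\lambda)\mapsto(x,Ax+C\lambda)$. It shows that the complementarity variables
of any trajectory can be chosen anew, with the states unchanged, so that
\begin{equation}\label{tame}
\|\lambda_{k+1}\|\le c\|x_k\|\quad\text{for all }k,
\end{equation}
where $c$ depends only on the data. It is therefore enough to estimate the
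trajectories that satisfy~\eqref{tame}. They form a set $\T$ that is invariant
under time shifts and positive scaling, and on which $x_k=0$ implies $z_k=0$. The
subset $\T_1$ with $\|x_0\|=1$ is closed and is bounded in each coordinate, so it
is compact in the product topology. Hence there is a $\kappa>1$ with
$V(z_k)\le\kappa\|x_k\|^2$ on $\T$.

In case (i), the continuous function $V(z_0)$ has a lower bound $\epsilon>0$ on
$\T_1$. Thus $\epsilon\|x_k\|^2\le V(z_k)\le V(z_0)\le\kappa\|x_0\|^2$ on $\T$.

In case (ii), the open sets $\{V(z_0)-V(z_m)>1/m\}$ increase with $m$ and cover
$\T_1$, so one of them contains $\T_1$. For this $m$, on $\T$,
\[
V(z_k)-V(z_{k+m})\ge\frac{\|x_k\|^2}{m}\ge\frac{V(z_k)}{m\kappa}.
\]
It follows that
$\|x_k\|^2\le mV(z_k)\le m\kappa\,(1-1/(m\kappa))^{\lfloor k/m\rfloor}\|x_0\|^2$.
\end{proof}

Condition (ii) is of LaSalle type; compare~\cite{CPS}. Theorems~1 and~2
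of~\cite{RL} follow by taking $N=0$ and $N=1$. The latter also bounds
$\lambda_{k+1}$, and this is recovered because~\eqref{tame} holds on every
trajectory when $F$ is an R$_0$-matrix, by Lemma~\ref{lem:poly}(a).

For the converse we can ask for more. We call $V$ an \emph{EQLF of horizon $N$}
if
\begin{equation}\label{eqlf}
V\ge\|x_0\|^2\ \text{ on }\K_N
\qquad\text{and}\qquad
\psi\le-\|x_0\|^2\ \text{ on }\K_{N+1}.
\end{equation}

\begin{theorem}\label{thm:main}
For the DLCS~\eqref{dlcs} with arbitrary data, the following are equivalent.
\begin{enumerate}[(a)]
\item The DLCS is exponentially stable.
\item No nonzero trajectory satisfies $\|x_k\|\ge\|x_0\|$ for all $k$.
\item There are an integer $\ell\ge1$ and constants $c\ge1$ and $\mu\in(0,1)$
such that, for every $k$, $\|x_k\|\le c\mu^k\|x_0\|$ on $\K_{k+\ell}$.
\item The DLCS has an EQLF of some finite horizon.
\end{enumerate}
In (d) one can take the horizon $m+\ell-1$ for any integer $m$ with
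$c\mu^m\le1/2$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (d) implies (a) by Theorem~\ref{thm:suff}(ii).

Assume (b). A nonzero trajectory with $x_0=0$ would violate it, so
Lemma~\ref{lem:lookahead} provides $\ell$ and $L$. Applying that lemma at
successive steps gives
\begin{equation}\label{crude}
\|x_k\|\le L^k\|x_0\|\quad\text{on }\K_{k+\ell}.
\end{equation}
We claim that for some integer $p\ge2$,
\begin{equation}\label{dip}
\min_{1\le j\le p}\|x_j\|\le(1-1/p)\|x_0\|\quad\text{on }\K_{p+\ell}.
\end{equation}
By~\eqref{crude}, a path that violates~\eqref{dip} has $x_0\ne0$. If the claim
fails, then for each $p$ there is a path of length $p+\ell$ with $\|x_0\|=1$ and
$1-1/p<\|x_j\|\le L^j$ for $1\le j\le p$. A diagonal subsequence of the state
sequences converges. Since $\G$ is closed, the limit is the state sequence of a
trajectory with $\|x_j\|\ge1=\|x_0\|$ for all $j$. This contradicts (b) and
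proves the claim.

Set $\mu=(1-1/p)^{1/p}$ and $c=(L/\mu)^p$. We prove (c) by induction on $k$. For
$k\le p$ it follows from~\eqref{crude}. For $k>p$, take a path of length
$k+\ell$. By~\eqref{dip}, $\|x_j\|\le\mu^p\|x_0\|\le\mu^j\|x_0\|$ for some
$1\le j\le p$. The part of the path that starts at $x_j$ has length $k-j+\ell$,
so $\|x_k\|\le c\mu^{k-j}\|x_j\|\le c\mu^k\|x_0\|$.

Finally, assume (c), and let $c\mu^m\le1/2$ and $N=m+\ell-1$. Following the
finite-sum construction of~\cite{GGLW}, put
\begin{equation}\label{sum}
V(z)=2\sum_{k=0}^{m-1}\|x_k\|^2 .
\end{equation}
This is a quadratic form in $z$, and $V\ge\|x_0\|^2$. On $\K_{N+1}=\K_{m+\ell}$
we have $\psi=2\|x_m\|^2-2\|x_0\|^2\le-\|x_0\|^2$. This proves (d).
\end{proof}

Let $E$ denote the matrix of the form $\|x_0\|^2$, in the size required by the
context. By Theorem~\ref{thm:main}, exponential stability is equivalent to the
solvability, for some $N$, of the copositive program
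\[
\text{find } P\in\Sy^{n_x+Nn_c}\quad\text{such that}\quad
P-E\succcurlyeq_{\K_N}0,\qquad -M_N(P)-E\succcurlyeq_{\K_{N+1}}0 .
\]
By (b), a stable DLCS whose trajectories all tend to zero is exponentially
stable. The decay rate is also captured exactly. The data $(A/r,C/r,D,F)$ have
the state trajectories $r^{-k}x_k$, so the infimum of the rates $\mu$ of a given
exponentially stable DLCS is the infimum of the $r>0$ for which these data admit
an EQLF.

One may prefer to demand decay also along paths that cannot be continued. That
stronger property holds if and only if an EQLF exists and $C\lambda=0$ for all
$\lambda\in\SOL(0,F)$. The latter condition is plainly necessary. When it holds,
Lemma~\ref{lem:poly}(a) bounds $\|x_1\|$ by a multiple of $\|x_0\|$ on $\K_1$,
which controls the last $\ell$ steps of a path.

\subsection{Strict Copositivity and Robustness}\label{sec:strict}

The algorithm of~\cite{RL} searches, with $N\le1$, for a matrix $P$ such that
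\begin{equation}\label{strict}
P\succ_{\K_N}0,\qquad -M_N(P)\succ_{\K_{N+1}}0 .
\end{equation}
The next result determines which systems these strict conditions can certify.

\begin{theorem}\label{thm:robust}
The following are equivalent.
\begin{enumerate}[(a)]
\item The conditions~\eqref{strict} have a solution for some $N$.
\item The DLCS is exponentially stable for all data in a neighborhood of
$(A,C,D,F)$.
\item The DLCS is exponentially stable and $F$ is an R$_0$-matrix.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). The same $P$ satisfies~\eqref{strict} for all nearby data. Otherwise
there would be data converging to $(A,C,D,F)$, and paths of norm one for those
data, that violate one of the two inequalities. A limit point of these paths
would violate it for $(A,C,D,F)$. Theorem~\ref{thm:suff}(ii) now gives (b).

Assume (b), and suppose that $0\ne\lambda\in\SOL(0,F)$. Choose $C'$ arbitrarily
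close to $C$ with $C'\lambda\ne0$. For $r>\max(1,\|A\|)$, let
\[
v_r=r(rI-A)^{-1}C'\lambda\ne0,\qquad F_r=F-\frac{Dv_r\lambda^T}{r\|\lambda\|^2}.
\]
Then $Av_r+rC'\lambda=rv_r$ and $Dv_r+rF_r\lambda=rF\lambda$. Hence $x_k=r^kv_r$,
$\lambda_{k+1}=r^{k+1}\lambda$ is an unbounded trajectory for the data
$(A,C',D,F_r)$. As $r\to\infty$, we have $v_r\to C'\lambda$ and $F_r\to F$. This
contradicts (b), so (c) holds.

Assume (c). Since $F$ is an R$_0$-matrix, the only path with $x_0=0$ is the zero
vector. So the EQLF given by Theorem~\ref{thm:main} satisfies~\eqref{strict}.
\end{proof}

\subsection{Extension to Inhomogeneous DLCS}\label{sec:inhom}

We now add forcing terms to both the dynamics and the LCP:
\begin{equation}\label{inhom}
x_{k+1}=Ax_k+C\lambda_{k+1}+f_k,\qquad
0\le\lambda_{k+1}\perp Dx_k+F\lambda_{k+1}+g_k\ge0 .
\end{equation}
A small $g_k$ can make the LCP solvable at states where it was not. An EQLF
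of~\eqref{dlcs} nevertheless controls all trajectories of~\eqref{inhom}.

\begin{proposition}\label{prop:iss}
The DLCS~\eqref{dlcs} has an EQLF if and only if there are $\bar c$ and
$\bar\mu\in(0,1)$ such that, for all bounded forcing terms, every trajectory
of~\eqref{inhom} satisfies
\[
\|x_k\|\le\bar c\,\bar\mu^k\|x_0\|+\bar c\,s,\qquad s=\sup_j\|(f_j,g_j)\| .
\]
\end{proposition}
\begin{proof}
The estimate with $s=0$ is exponential stability, which gives an EQLF.
Conversely, take $\ell,c,\mu,m$ from Theorem~\ref{thm:main}. Consider the vector
of all states and complementarity variables in $m+\ell$ steps of~\eqref{inhom},
starting at time $i$. It violates by at most $s$ each of the linear constraints
that define the paths of~\eqref{dlcs} with the same modes. There are finitely
many mode sequences of this length. By Lemma~\ref{lem:poly}(c), the vector is
within distance $c's$ of one that comes from a path of~\eqref{dlcs}, where $c'$
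depends only on the data. Hence
\[
\|x_{i+k}\|\le c\mu^k(\|x_i\|+c's)+c's\qquad(0\le k\le m).
\]
Iterating the case $k=m$ gives $\|x_{jm}\|\le2^{-j}\|x_0\|+4c's$. The cases $k<m$
cover the intermediate times.
\end{proof}

Next let $f_k=f$ and $g_k=g$ be constant. The transition relation $\Gamma$
of~\eqref{inhom} is a finite union of polyhedra $\Gamma_\alpha$. Let $x^e$ be an
equilibrium, meaning that $(x^e,x^e)\in\Gamma$. Let $\G^e$ be the union of the
tangent cones at $(x^e,x^e)$ of those $\Gamma_\alpha$ that contain this point. By
Lemma~\ref{lem:represent}, $\G^e$ is the transition relation of a homogeneous
DLCS, which we call the \emph{tangent DLCS}.

\begin{proposition}\label{prop:local}
Suppose that $\SOL(Dx+g,F)\ne\emptyset$ for all $x$. Then the following are
equivalent: (a) $x^e$ is locally asymptotically stable; (b) the only successor of
$x^e$ is $x^e$, and the tangent DLCS has an EQLF; (c) $x^e$ is locally
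exponentially stable.
\end{proposition}
\begin{proof}
Translate so that $x^e=0$. Clearly (c) implies (a). Every path of~\eqref{inhom}
extends to a trajectory, so under (a), as under (b), the only successor of $0$ is
$0$. Assume this from now on.

If $(0,0)\notin\Gamma_\alpha$, the projection of $\Gamma_\alpha$ on the first
factor is closed and misses $0$. If $(0,0)\in\Gamma_\alpha$, then $\Gamma_\alpha$
is contained in its tangent cone and agrees with it near $(0,0)$. That cone thus
contains no $(0,v)$ with $v\ne0$, and Lemma~\ref{lem:poly}(a) gives
$\|x'\|\le L\|x\|$ for $(x,x')\in\G^e$. It follows that, for some $\delta>0$,
every state with $\|x\|\le\delta$ has the same successors in $\Gamma$ as in
$\G^e$. By homogeneity, paths of the tangent DLCS also extend to trajectories.

Suppose that in one of the two systems all trajectories from $x_0$ stay in the
ball of radius $\delta$. Then so do all its paths from $x_0$, and by induction on
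the length the two systems have the same state sequences from $x_0$. Under (a)
this applies to all small $x_0$. So the tangent DLCS satisfies
Theorem~\ref{thm:main}(b), which gives (b). Under (b) the tangent DLCS is
exponentially stable, and the same observation gives (c).
\end{proof}

\section{A Linear Programming Algorithm for Computing the Lyapunov Function}
\label{sec:algorithm}

The function~\eqref{sum} has no free coefficients, so only the horizon has to be
found. For $m=1,2,\dots$, perform the following two steps.
\begin{enumerate}
\item For each sequence of $2m$ modes, each index $i$ and each sign, solve the
linear program
\[
\max\ \{\pm[x_m]_i\ \mid\ z\in\K_{2m}\text{ has the given modes},\
\|x_0\|_\infty\le1\}.
\]
\item If every optimal value is at most $1/(2n_x)$, return~\eqref{sum} with
horizon $N=2m-1$.
\end{enumerate}

\begin{proposition}
For arbitrary data, the algorithm terminates if and only if the DLCS is
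exponentially stable, and it then returns an EQLF.
\end{proposition}
\begin{proof}
By homogeneity, the test in Step~2 says that
$\|x_m\|_\infty\le\|x_0\|_\infty/(2n_x)$ on $\K_{2m}$. This gives
$\|x_m\|\le\|x_0\|/2$, and hence~\eqref{eqlf} and exponential stability.
Conversely, under Theorem~\ref{thm:main}(c) the test succeeds once $m\ge\ell$ and
$c\mu^m\sqrt{n_x}\le1/(2n_x)$.
\end{proof}

For rational data the computation is exact and needs no tolerance. The number of
linear programs is exponential in $mn_c$, and the algorithm does not detect
instability.

\section{Examples}\label{sec:examples}

Both examples have $n_x=2$ and $n_c=1$. We identify $\R^2$ with $\mathbb C$.

\subsection{DLCS with $F$ neither a Q-matrix nor an R$_0$-matrix}

Let $q\ge2$ be an integer, $\phi=\pi/q$ and $0<\gamma<1$. The system
\begin{equation}\label{ex1}
x_{k+1}=\gamma e^{i\phi}x_k+e^{i\phi/2}\lambda_{k+1},\qquad
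0\le\lambda_{k+1}\perp\im x_k\ge0
\end{equation}
has $F=0$. A state below the real axis has no successor, and a state on the real
axis has an unbounded set of successors.

Above the axis, $\lambda_{k+1}=0$ and the state turns through the angle $\phi$.
To avoid the lower half-plane, every nonzero state of a trajectory must therefore
have its argument in $\{0,\phi,\dots,q\phi\}$. This forces $\lambda_{k+1}=0$ when
$x_k$ is real and nonnegative, since otherwise the next argument would lie in
$[\phi/2,\phi)$. When $x_k=-t<0$, the successors are nonzero and have arguments
in $[\phi-\pi,\phi/2)$. The only admissible choice is
$\lambda_{k+1}=2\gamma t\cos(\phi/2)$, which gives $x_{k+1}=\gamma t$. Thus
$|x_k|=\gamma^k|x_0|$ on every trajectory, and~\eqref{ex1} has an EQLF by
Theorem~\ref{thm:main}.

Its horizon must be at least $q$. Indeed, $x_0=0$ and $\lambda_1=1$ start a path
of length $q+1$. If $N<q$, extend this path backward by zeros as in the proof of
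Theorem~\ref{thm:suff}. Then~\eqref{eqlf} gives
$0\le V(z_2)\le V(z_{-N})-|x_1|^2=-1$, which is absurd.

\subsection{DLCS derived from an LCS with a P-matrix}\label{sec:damper}

Consider an oscillator with one-sided damping,
\[
\dot x=ix+i\lambda,\qquad 0\le\lambda\perp\im x+\lambda\ge0 .
\]
Here $\frac{d}{dt}|x|^2=-2\lambda^2$. A nonzero solution cannot have $\lambda=0$
throughout $[0,2\pi]$, since it would then enter the lower half-plane. So
$|x(2\pi)|<|x(0)|$, and the LCS is exponentially stable by compactness and
homogeneity. Its discretization
\begin{equation}\label{ex2}
x_{k+1}=ax_k+ih\lambda_{k+1},\qquad
0\le\lambda_{k+1}\perp\im x_{k+1}+\lambda_{k+1}\ge0,\qquad a=1+ih,
\end{equation}
is a DLCS with $F=1+h$. For small $h$ it has an EQLF of horizon $O(1/h)$, by
Theorem~\ref{thm:lcs} below.

It has none of horizon $N\le\pi/(2h)$. Since $0<\arg a\le h$, both $x_k=a^{k-1}$
and $x_k=ia^{k-1}$ are then paths of length $N+1$ with all $\lambda_k=0$. The
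quadratic form $W(x)=V(x,0,\dots,0)$ satisfies $W(x)+W(ix)=\tau|x|^2$, where
$\tau$ is its trace. Adding the first inequality in~\eqref{eqlf} over the two
paths gives $\tau>0$. The two values of $\psi$ then add up to
$\tau(1-|a|^{-2})>0$, contradicting the second inequality.

\section{LCS and DLCS Stability}\label{sec:lcs}

Let $\widetilde F$ be a P-matrix, and let $\lambda(x)$ be the unique element of
$\SOL(\widetilde Dx,\widetilde F)$. We consider the LCS
$\dot x=\Phi(x):=\widetilde Ax+\widetilde C\lambda(x)$ and, for a fixed
$\theta\in[0,1]$, the time-stepping scheme~\cite{PS}
\begin{equation}\label{scheme}
x_{k+1}=x_k+h\widetilde A\big((1-\theta)x_k+\theta x_{k+1}\big)
+h\widetilde C\lambda(x_{k+1}).
\end{equation}
For small $h$ this is the DLCS with $A=I+hB\widetilde A$, $C=hB\widetilde C$,
$D=\widetilde DA$ and $F=\widetilde F+\widetilde DC$, where
$B=(I-\theta h\widetilde A)^{-1}$. Combining~\eqref{sum} with the classical error
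estimate for Euler schemes gives the following equivalence.

\begin{theorem}\label{thm:lcs}
Suppose that $\widetilde F$ is a P-matrix. The following are equivalent.
\begin{enumerate}[(a)]
\item The LCS is exponentially stable.
\item There are $T$ and $\kappa$ such that, for all small $h$, the
scheme~\eqref{scheme} has an EQLF of horizon $N\le T/h$ with
$V\le(\kappa/h)\|x_0\|^2$ on $\K_N$.
\item For some $\kappa$ and some sequence of steps $h\to0$, the
scheme~\eqref{scheme} has an EQLF, of any horizon $N$, with
$V\le(\kappa/h)\|x_0\|^2$ on $\K_N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $b>\|\widetilde A\|+\|\widetilde C\|\operatorname{Lip}(\lambda)$ and
$hb\le1/2$. By the contraction principle, \eqref{scheme} determines $x_{k+1}$
uniquely, and $\|x_{k+1}-x_k-h\Phi(x_k)\|\le hb\|x_{k+1}-x_k\|$. Consequently
\[
\|x_{k+1}-x_k\|\le2hb\|x_k\|,\qquad
\|x_{k+1}-x_k-h\Phi(x_k)\|\le2h^2b^2\|x_k\| .
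\]
The samples $x(kh)$ of the solution with $x(0)=x_0$ satisfy the same two bounds.
For each $T$, the discrete Gronwall inequality gives a constant $c_T$,
independent of $h$ and $x_0$, such that
\begin{equation}\label{error}
\|x_k\|\le e^{2bT}\|x_0\|,\qquad \|x_k-x(kh)\|\le c_Th\|x_0\|\qquad(kh\le T).
\end{equation}

Assume (a). Choose $T$ so that $\|x(t)\|\le\|x_0\|/4$ for $t\ge T/2$, and let
$m=\lfloor T/h\rfloor$. By~\eqref{error}, $\|x_m\|\le\|x_0\|/2$ for small $h$.
Hence~\eqref{sum} is an EQLF of horizon $m-1$, and (b) holds with
$\kappa=2Te^{4bT}$. Clearly (b) implies (c).

Assume (c). Summing the decrease in~\eqref{eqlf} gives
$h\sum_k\|x_k\|^2\le\kappa\|x_0\|^2$. Let $h\to0$ on bounded time intervals,
using~\eqref{error}. We find that $J(t)=\int_t^\infty\|x(s)\|^2\,ds$ satisfies
$J(t)\le\kappa\|x(t)\|^2=-\kappa J'(t)$. So
$J(t)\le\kappa e^{-t/\kappa}\|x_0\|^2$. Since $\|\Phi(x)\|\le b\|x\|$, we have
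$\|x(s)\|\ge e^{-b(s-t)}\|x(t)\|$ for $s\ge t$. Hence $\|x(t)\|^2\le2bJ(t)$,
which proves (a).
\end{proof}

By \S\ref{sec:damper}, the order $1/h$ of the horizon cannot be improved. The
bound on $V$ in (c) cannot be omitted: for the undamped oscillator $\dot x=ix$,
the scheme with $\theta=1$ is a strict contraction for every $h>0$.

\section{Conclusions \& Future Work}

Quadratic Lyapunov functions of finite horizon characterize the exponential
stability of every DLCS. Solvability of the LCP plays no role in this
equivalence, and the R$_0$ property is needed only for robustness to changes in
the data. Several questions remain.
\begin{itemize}
\item We have proved no converse to Theorem~\ref{thm:suff}(i). It would be useful
to know which marginally stable systems admit a nonincreasing quadratic function
of finite horizon.
\item The proof of Lemma~\ref{lem:lookahead} gives no estimate of $\ell$,
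and~\eqref{ex1} shows that the dimensions alone do not bound it. Estimates may be
possible for structured data, such as those of contact models.
\item Lemma~\ref{lem:chain} relies on finite paths forming polyhedral cones. A
counterpart of Theorem~\ref{thm:main} for an LCS with an arbitrary matrix
$\widetilde F$ would need a different argument.
\end{itemize}

\end{document}
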